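# Opinion Dynamics with a Resource Penalty: Rigidity of Strongly Connected Networks Observed Through One Agent

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask what the opinion of one agent reveals about a social network, in the model of utility-maximizing agents with a quartic resource penalty due to Wankhede, Mandal, Martínez and Tallapragada. Take any strongly connected signed network of $n\ge3$ agents, with arbitrary influence weights, stubbornness and resources, and with preferences outside a set of measure zero. Observe one agent, without noise and for an arbitrarily short time, along any nonconstant trajectory. We prove that no network with fewer agents reproduces the observation. The only one with $n$ agents is the true network, up to relabeling and rescaling the hidden opinions. A larger network that reproduces it, and is locally observable at its own initial state, consists of rescaled copies of the true agents and of agents at rest. Under the same assumptions on the true network, either all opinions converge or none does, and all agents share the same fundamental period on every periodic orbit. The proofs use the singularities that the penalty creates in complex time.

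**Index Terms.** Opinion dynamics, Multi-agent systems, Network identifiability, Invariant algebraic varieties.

## I. Introduction

Predictions about collective opinions depend on who influences whom, and on each agent's stubbornness, preference and resources. These quantities are rarely known. Most opinions are not recorded, and even the number of participants may be uncertain. In a linear model, a few recorded opinions cannot make up for this. One opinion in a network of $n$ agents solves a scalar linear equation of order $n$ with constant forcing. It is therefore described by $2n+1$ numbers, while there are $n(n-1)$ influence weights. In this work, we show that a resource penalty, introduced to keep opinions bounded, also makes a single opinion carry the structure of the whole network.

### Literature Review

The model is due to Wankhede, Mandal, Martínez and Tallapragada [1], who added a resource penalty to Taylor's linear model [2]. They proved boundedness, gave conditions for convergence and studied the Nash equilibria. They also showed that two oscillating agents have equal periods, and left oscillations in larger networks for future work.

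For linear networks, reconstruction from partial measurements needs prior structural information [3], [4]. Nonlinearity is known to help. Vizuete and Hendrickx [5] identify discrete-time networks from few measured nodes when the graph is known and every node is excited. Reference [6] treats fully excited acyclic networks in continuous time. Vanelli and Hendrickx [7] obtain generic local identifiability on a known graph, with one excitation per source component and one measurement per sink component. Albertini and Sontag [8] show that the full input-output map determines a generic recurrent neural network. Joly [9] shows that one cell detects the rest or periodicity of all cells upstream of it. His result concerns generic smooth vector fields on a graph, and does not cover a prescribed finite-dimensional family.

We borrow several ideas. Fefferman [10] recovered feedforward neural networks from the complex singularities of their output. Our local expansions are of the Painlevé–Kovalevskaya type [11]. The absence of invariant varieties for generic polynomial vector fields goes back to Jouanolou [12] and was developed in [13], [14]. We prove the version needed here, in which only the constant terms are generic. Our sampling argument is Sontag's [15].

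### Contributions

Throughout this list, the true network is strongly connected, has $n\ge3$ agents and has generic preferences.

1. We show that one opinion along any nonconstant trajectory determines the network among all networks with at most $n$ agents, up to labels and units. No input is applied, the graph is unknown, and neither network needs generic weights.
2. We describe the networks of *any* size that reproduce the observation and are locally observable, or satisfy an explicit condition on their weights. They contain only copies of the true agents and agents at rest. The key step is a uniform estimate on the sensitivity of complex blow-up times.
3. If agents start from their preferences and the network Laplacian has a one-dimensional kernel, the ambiguity of units in item 1 disappears. Also, $(n+1)^2+1$ exact samples at generic times can replace the continuous record in item 1.
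4. Under these assumptions, we extend the equal-period lemma of [1] from two agents to $n$ agents.

### Notation

Vectors and matrices are in bold. The vector $\mathbf e_j$ is the $j$th unit vector, $\mathbf x^3$ is the entrywise cube, and $\|\cdot\|$ is the maximum norm. We write $\mathbb P^1=\mathbb C\cup\{\infty\}$, and $\mathbb C(X)$ for the field of rational functions on an irreducible variety $X$. A property holds at a *general* point if it holds on a nonempty Zariski open set.

### Organization of the paper

Section II recalls some algebraic facts, and Section III poses the problem. Section IV studies algebraic relations and singularities of opinions. Section V contains the main theorem, and Section VI applies it to oscillations. Section VII gives examples, and Section VIII concludes. The longer proofs are in the appendix.

## II. Preliminaries

**Definition II.1 (Invariant variety).** Let $\mathbf f$ be a polynomial vector field on $\mathbb C^N$, and write $\dot g=\sum_i f_i\,\partial g/\partial x_i$. An irreducible closed subvariety $X\subseteq\mathbb C^N$ is *invariant* if $\dot g$ vanishes on $X$ whenever the polynomial $g$ does. •

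The derivation $g\mapsto\dot g$ then acts on $\mathbb C(X)$, and solutions that meet $X$ stay in $X$. Since solutions are analytic, the Zariski closure of any solution arc is an invariant variety.

We use three standard facts.

**(F1)** *(Existence of poles [16].)* Let $Y\to B$ be a surjective morphism of irreducible projective varieties, with $Y$ normal. If $g\in\mathbb C(Y)$ is transcendental over $\mathbb C(B)$, then $g$ has a pole along a prime divisor that maps onto $B$. Functions algebraic over $\mathbb C(B)$ have no pole along such a divisor. In particular, a rational function on $Y$ with no poles is constant.

**(F2)** *(Purity and simple connectedness [17].)* A finite extension of $\mathbb C(x_1,\dots,x_n)$ that is unramified over every irreducible hypersurface of $\mathbb C^n$ is trivial.

**(F3)** *(Newton–Puiseux [18].)* The Puiseux series over an algebraically closed field of characteristic zero form an algebraically closed field.

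We also use that, in characteristic zero, a derivation extends uniquely to an algebraic extension.

## III. Modeling and Problem Setup

### Opinion Dynamics

Let $\mathcal V=\{1,\dots,n\}$. As in [1], agent $i$ has an opinion $z_i\in\mathbb R$, a preference $p_i\in\mathbb R$, a stubbornness $w_i>0$ and resources $r_i>0$. The influence of $k$ on $i$ has weight $a_{ik}\in\mathbb R$, with $a_{ii}=0$. The neighbors of $i$ form the set $\mathcal N_i=\{k:a_{ik}\ne0\}$, and the graph has an arc from each of them to $i$. Each agent follows the gradient, in its own opinion, of

$$U_i(\mathbf z)=-\frac{w_i}{2}(z_i-p_i)^2-\sum_k\frac{a_{ik}}2(z_k-z_i)^2-\frac{z_i^4}{4r_i}.$$

This gives

$$\dot z_i=-w_i(z_i-p_i)+\sum_k a_{ik}(z_k-z_i)-\frac{z_i^3}{r_i}.\tag{1}$$

A *network* is a choice of $n$ and of all these parameters. Solutions are analytic and bounded on $[0,\infty)$ [1].

In the variables $x_i=z_i/\sqrt{r_i}$, the dynamics become

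$$\dot{\mathbf x}=\mathbf f(\mathbf x):=\mathbf M\mathbf x+\mathbf b-\mathbf x^3,\tag{2}$$

where $M_{ik}=a_{ik}\sqrt{r_k/r_i}$ for $k\neq i$, $M_{ii}=-w_i-\sum_ka_{ik}$ and $b_i=w_ip_i/\sqrt{r_i}$.

We make two assumptions on the true network.

**(A1)** *(Connectivity.)* The graph is strongly connected and $n\ge3$. •

**(A2)** *(Generic preferences.)* The numbers $p_1,\dots,p_n$ are algebraically independent over the field generated by all the $a_{ik}$, $w_i$ and $r_i$. •

That field is countable. Hence, for every choice of weights, stubbornness and resources, (A2) holds for almost every $\mathbf p$. Unweighted and highly symmetric networks are included.

### Imitators and Clones

Fix a solution $\mathbf z$ of (1), and label the observed agent 1.

**Definition III.1 (Imitator).** An *imitator* is any network, with any number $\tilde n$ of agents, together with a solution $\tilde{\mathbf z}$ such that $\tilde z_1=z_1$ on a nonempty open time interval. It is *locally observable* if no other initial profile in some neighborhood of $\tilde{\mathbf z}(0)$ yields the same function $\tilde z_1$ in that network. •

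By analyticity, $\tilde z_1=z_1$ for all $t\ge0$. An imitator need not satisfy (A1) or (A2). Our local observability is the weak observability of [19], required at one state only.

**Definition III.2 (Clone).** An imitator is a *clone* if each $\tilde z_l$ is either constant or equal to $\pm\sqrt{\tilde r_l/r_k}\,z_k$ for some $k\in\mathcal V$, and every $k\in\mathcal V$ occurs in this way. •

Clones cannot be ruled out. A hidden agent can be split into two identical agents, each with half of its outgoing weights. Hidden opinions can also be measured in other units. If $\gamma_1=1$ and all $\gamma_i\ne0$, then $\tilde z_i=\gamma_iz_i$ solves (1) with

$$\tilde r_i=\gamma_i^2r_i,\quad \tilde a_{ik}=\frac{\gamma_i}{\gamma_k}a_{ik},\quad \tilde w_i+\sum_k\tilde a_{ik}=w_i+\sum_ka_{ik},\quad \tilde w_i\tilde p_i=\gamma_iw_ip_i.\tag{3}$$

These parameters are admissible whenever all $\tilde w_i>0$, for instance when all $\gamma_i$ are close to 1.

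### Objectives

We seek to determine

- when every imitator is a clone,
- when the parameters can be recovered exactly, or from finitely many samples,
- what one opinion implies about the long-run behavior of the others.

## IV. Algebraic Relations and Singularities of Opinions

We first exclude polynomial relations among the true opinions. The proof is in the appendix.

**Proposition IV.1 (No invariant varieties).** Under (A1) and (A2), the only invariant varieties of (2) are $\mathbb C^n$ and the complex equilibria. Hence the components of every nonconstant solution are algebraically independent over $\mathbb C$. •

There are finitely many complex equilibria. Indeed, they satisfy $\|\mathbf x\|^3\le\|\mathbf M\|\|\mathbf x\|+\|\mathbf b\|$, and a bounded affine variety is finite.

Next, consider any system of the form (2), with $N$ components, and an invariant variety $X$ of positive dimension. Let $Y$ be the normalization of the closure of $X$ in $(\mathbb P^1)^N$. A *pole divisor* is a prime divisor of $Y$ along which some $x_i$ has a pole. A set $J$ of agents is *closed* if $\mathcal N_i\subseteq J$ for all $i\in J$. The next result, proved in the appendix, says that pole divisors describe square-root blow-up in complex time.

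**Lemma IV.2 (Form of a singularity).** Let $D$ be a pole divisor. Near a general point of $D$ there are holomorphic coordinates $(\sigma,\mathbf u)$ on $Y$ with $D=\{\sigma=0\}$, $\dot\sigma=1/\sigma$ and $\dot{\mathbf u}=\mathbf 0$, in which

$$x_i=\frac{\epsilon_i}{\sigma}+c_i(\mathbf u)+O(\sigma),\qquad \epsilon_i\in\{0,\pm1\},\qquad \epsilon_ic_i=0.\tag{4}$$

If $J$ is closed and the $x_i$, $i\in J$, are algebraically independent on $X$, then $\epsilon_i\ne0$ for at most one $i\in J$. •

A network and an imitator, placed side by side, form one system of type (2). Let $X$ be the Zariski closure of the joint trajectory $(\mathbf x,\tilde{\mathbf x})$, and let $K=\mathbb C(X)$. The subfields $\mathbb C(\mathbf x)$ and $\mathbb C(\tilde{\mathbf x})$ are stable under the derivation, and both contain $x_1$.

**Lemma IV.3 (Passing to upstream agents).** Suppose every agent of the first network has a directed walk to agent 1. Suppose also that, for every pole divisor and every agent $i$ of that network,

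$$\sum_{k\in\mathcal N_i}M_{ik}\epsilon_k=0\quad\Longrightarrow\quad \epsilon_k=0\ \text{ for all }k\in\mathcal N_i.\tag{5}$$

Then $K$ is algebraic over $\mathbb C(\tilde{\mathbf x})$. The same holds with the two networks interchanged.

*Proof:* Suppose $x_i$ is algebraic over $\mathbb C(\tilde{\mathbf x})$, as is true for $i=1$. Then so is

$$\sum_{k\in\mathcal N_i}M_{ik}x_k=\dot x_i+x_i^3-M_{ii}x_i-b_i.$$

If some $x_k$ with $k\in\mathcal N_i$ were transcendental, (F1) would give a divisor along which $x_k$ has a pole and this sum has none. This contradicts (4) and (5). The claim follows by induction along walks. ∎

Several agents may blow up at nearly the same time, so the expansion (4) is not uniform along $D$. The following estimates, proved in the appendix, are uniform. They concern the variational equation

$$\dot{\boldsymbol\xi}=\big(\mathbf M-3\,\mathrm{diag}(x_i^2)\big)\boldsymbol\xi.\tag{6}$$

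**Lemma IV.4 (Uniform escape from a singularity).** There are $\rho_0,C>0$, depending only on $\mathbf M$ and $\mathbf b$, with the following property. Take a solution (4), with $\mathbf u$ fixed and $\sigma=\sqrt{2t}$. For some $\omega\in\mathbb C$ with $|\omega|=1$, it continues along the ray $t=\rho\omega$, $0<\rho\le\rho_0$. Viewing solutions as functions of $\rho$, we have:

(i) $\|\mathbf x(\rho)\|\le C\rho^{-1/2}$.

(ii) Every solution of (6) satisfies $\rho^{3/2}\|\boldsymbol\xi(\rho)\|\le C\|\boldsymbol\xi(\rho_1)\|$ for $0<\rho\le\rho_1\le\rho_0$.

(iii) Let $J$ be a closed set of agents with no pole at $t=0$, and let $j\in J$. The solution of the $J$-block of (6) with initial value $\mathbf e_j$ has norm at most $C\min\{1,|x_j(0)|^{-2}\}$ on $[\rho_0/2,\rho_0]$. •

We now come to the main step. If the imitator's opinions are algebraic functions of the true ones, they cannot blow up over a hypersurface of finite true opinions.

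**Proposition IV.5 (No hidden singularities).** Suppose (A1) and (A2) hold, $\mathbf x$ is nonconstant, and $K$ is algebraic over $\mathbb C(\mathbf x)$. Then no pole divisor dominates a hypersurface of $\mathbb C^n$ under the projection to $\mathbf x$. •

The proof is in the appendix. It uses Lemma IV.4 to bound the gradient of the blow-up time along such a hypersurface, and then (F1) to show that this gradient is constant.

## V. Identifiability from a Single Opinion

### A. Rigidity of Imitators

We can now state the main result.

**Theorem V.1 (Rigidity).** Suppose (A1) and (A2) hold, and let $\mathbf z$ be any nonconstant solution of (1). Then every imitator has $\tilde n\ge n$ agents. Moreover, an imitator is a clone if at least one of the following holds.

(a) It has $\tilde n=n$ agents.

(b) It is locally observable.

(c) Each of its agents $l$ has a directed walk to agent 1 and satisfies $\sum_{k\in\tilde{\mathcal N}_l}q_k\tilde a_{lk}\sqrt{\tilde r_k}\ne0$ for every nonzero vector $\mathbf q$ with entries in $\{0,\pm1\}$.

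In case (a), after relabeling the hidden agents, $\tilde z_i=\gamma_iz_i$ with $\gamma_1=1$ and all $\gamma_i\neq0$, and the parameters satisfy (3).

*Proof:* **Step 1: Dimension.** By Proposition IV.1, the functions $x_1,\dots,x_n$ are algebraically independent. By Lemma IV.2, at most one of them has a pole along any pole divisor, so (5) holds. Lemma IV.3 shows that $K$ is algebraic over $\mathbb C(\tilde{\mathbf x})$. Hence

$$n\le\dim X\le\tilde n.$$

We claim that each of (a)–(c) gives $\dim X=n$. For (a) this is immediate. For (c) it follows from Lemma IV.3 with the networks interchanged.

For (b), suppose $\dim X>n$. The joint trajectory is real and Zariski dense in $X$. So $X$ is defined over $\mathbb R$, and at some time $t_1$ the trajectory passes through a smooth point at which the projection to $\mathbf x$ is a submersion. The real fiber through this point contains a curve. The solutions through nearby points of that curve at time $t_1$ extend back to time 0, stay in $X$, and have the same $\mathbf x$. They therefore have the same $\tilde z_1$. Their initial profiles are distinct and accumulate at $\tilde{\mathbf z}(0)$, contradicting (b).

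Thus $K$ is a finite extension of $\mathbb C(\mathbf x)$.

**Step 2: The extension is trivial.** Let $D$ be a prime divisor of $Y$ over an irreducible hypersurface $H\subset\mathbb C^n$, with ramification index $m$. By Proposition IV.1, $H$ is not invariant. So near a general point of $H$ there are coordinates $(s,\mathbf u)$ with $H=\{s=0\}$, $\dot s=1$ and $\dot{\mathbf u}=\mathbf 0$. Near a general point of $D$, we may then use coordinates $(\zeta,\mathbf u)$ with $s=\zeta^m$.

By Proposition IV.5, $\tilde{\mathbf x}$ is holomorphic there. It solves $\partial_\zeta\tilde{\mathbf x}=m\zeta^{m-1}\tilde{\mathbf f}(\tilde{\mathbf x})$. By uniqueness of solutions, it equals the flow of $\tilde{\mathbf f}$ for time $\zeta^m$ from $\tilde{\mathbf x}(0,\mathbf u)$. All generators of $K$ are thus series in $\zeta^m$. Since some element of $K$ vanishes to first order along $D$, we get $m=1$.

Now (F2) gives $K=\mathbb C(\mathbf x)$. Each $\tilde x_l$ is a rational function of $\mathbf x$ with no pole in $\mathbb C^n$, hence a polynomial.

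**Step 3: The polynomials are coordinates.** Suppose $\tilde x_l$ depends on $x_k$. Let $D$ be the divisor of $Y$ over $\{x_k=\infty\}$. The order of a polynomial along $D$ is minus its degree in $x_k$, so both $\tilde x_l$ and $x_k$ have poles there. By (4), one of the two polynomials $\tilde x_l\mp x_k$ vanishes along $D$. It must then be zero.

So each $\tilde x_l$ is constant or equal to some $\pm x_k$. If $\tilde x_l=\pm x_i$, comparing their equations gives

$$(\tilde{\mathbf M}\tilde{\mathbf x}+\tilde{\mathbf b})_l=\pm(\mathbf M\mathbf x+\mathbf b)_i.\tag{7}$$

The functions $1,x_1,\dots,x_n$ are linearly independent, so every neighbor of $i$ also has a copy. Since $\tilde z_1=z_1$, agent 1 has a copy. By (A1), every agent has one, and the imitator is a clone.

If $\tilde n=n$, then $\tilde{\mathbf x}=\mathbf S\mathbf x$ for a signed permutation matrix $\mathbf S$, and (7) gives

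$$\tilde{\mathbf M}=\mathbf S\mathbf M\mathbf S^{-1},\qquad\tilde{\mathbf b}=\mathbf S\mathbf b.\tag{8}$$

In the original variables, this is (3). ∎

**Remark V.2 (What is determined).** The number of agents is the least size of an imitator. By (3), every imitator of that size has the true graph and the true product of weights around each directed cycle. Also, $\tilde U_i(\gamma_1z_1,\dots,\gamma_nz_n)-\gamma_i^2U_i(\mathbf z)$ does not depend on $z_i$. So the Nash and local Nash equilibria are determined up to units as well.

If the imitator itself satisfies (A1) and (A2), the theorem applies in both directions and gives $\tilde n=n$. Within that class, no prior bound on the size is needed. •

### B. Exact Recovery and Finitely Many Samples

It is natural to let agents start from their preferences, a case also mentioned in [1]. This fixes the units. Let $\mathbf L$ be the Laplacian, $(\mathbf L\mathbf v)_i=\sum_ka_{ik}(v_i-v_k)$. Under (A1), its kernel is spanned by the all-ones vector whenever there are no antagonistic relations.

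**Corollary V.3 (Recovery of all parameters).** Suppose (A1) and (A2) hold, $\dim\ker\mathbf L=1$ and $\mathbf z(0)=\mathbf p$. Then every imitator with $\tilde n\le n$ and $\tilde{\mathbf z}(0)=\tilde{\mathbf p}$ has the true weights, stubbornness, resources and preferences, up to relabeling.

*Proof:* By (A2), $\mathbf p$ is not an equilibrium and has no zero entry. Theorem V.1 gives (3), and evaluating at $t=0$ gives $\tilde p_i=\gamma_ip_i$. Hence $\tilde w_i=w_i$, and so $\sum_k\tilde a_{ik}=\sum_ka_{ik}$. This says that $(1/\gamma_i)_i\in\ker\mathbf L$. Thus every $\gamma_i$ equals $\gamma_1=1$. ∎

**Corollary V.4 (Finitely many samples).** Fix a network and a solution as in Theorem V.1. Let $T>0$ and $m=(n+1)^2+1$. For almost every $(t_1,\dots,t_m)\in(0,T)^m$, the following holds. Every solution $\tilde{\mathbf z}$ of a network with at most $n$ agents that satisfies $\tilde z_1(t_j)=z_1(t_j)$ for all $j$ is an imitator, and so is described by (3).

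*Proof:* We follow [15]. Fix $\tilde n\le n$. The difference $G(\vartheta,t)=\tilde z_1(t)-z_1(t)$ is analytic in $t$ and in $\vartheta=(\tilde{\mathbf M},\tilde{\mathbf b},\tilde{\mathbf x}(0),\tilde r_1)$, which has $(\tilde n+1)^2<m$ entries.

Suppose $G(\vartheta,\cdot)\not\equiv0$ vanishes at every $t_j$. Then there are integers $k_j\ge0$ with

$$\partial_t^{k_j}G(\vartheta,t_j)=0,\qquad\partial_t^{k_j+1}G(\vartheta,t_j)\ne0.$$

For each choice of these integers, the implicit function theorem shows that the conditions define a manifold of dimension $(\tilde n+1)^2$ in $(\vartheta,t_1,\dots,t_m)$. Its projection to $(0,T)^m$ has measure zero. There are only countably many choices. ∎

## VI. Oscillatory Behavior of Opinions

Applying the main theorem to a network and itself shows that all agents share the same kind of long-run behavior.

**Corollary VI.1 (Equal periods and joint convergence).** Suppose (A1) and (A2) hold. Let $\mathbf z$ be a nonconstant solution and let $i\in\mathcal V$.

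(i) No other solution of the same network has the same $z_i$ on an open interval.

(ii) If $z_i$ is periodic, then all opinions are nonconstant and periodic, with the same fundamental period.

(iii) If $z_i(t)$ converges as $t\to\infty$, then $\mathbf z(t)$ converges to an equilibrium.

*Proof:* For (i), take $i$ as the observed agent. Equation (8) gives $\mathbf S\mathbf b=\mathbf b$. By (A2), the numbers $|b_k|$ are nonzero and distinct, so $\mathbf S=\mathbf I$.

For (ii), apply (i) to $\mathbf z(t)$ and $\mathbf z(t+T)$. Every period $T$ of one opinion is then a period of all. No opinion is constant, by Proposition IV.1.

For (iii), $z_i$ is constant along every solution in the $\omega$-limit set. By Proposition IV.1, that set consists of equilibria. It is finite and connected, so it is a single point. ∎

## VII. Examples

**Example VII.1 (Special preferences).** Take any graph, give all agents the same $w_i$, $r_i$ and $p_i$, and start them at a common opinion. They stay in agreement, and a single isolated agent is an imitator. So (A2) cannot simply be dropped. •

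**Example VII.2 (Two enemies imitate one isolated agent).** Without our assumptions, there are locally observable imitators that are not clones. Let all resources be 1 and all preferences 0. The network with $a_{12}=1$, $a_{21}=0$ and $\mathbf w=(2,4)$ is

$$\dot z_1=-3z_1+z_2-z_1^3,\qquad\dot z_2=-4z_2-z_2^3.$$

Now take three agents with $\tilde w_l=1$, whose nonzero weights are $\tilde a_{12}=\tilde a_{13}=1$ and $\tilde a_{23}=\tilde a_{32}=-1$. With $y=\tilde z_2+\tilde z_3$ and $v=\tilde z_2\tilde z_3$, we get

$$\dot{\tilde z}_1=-3\tilde z_1+y-\tilde z_1^3,\qquad \dot y=(3v-1)y-y^3,\qquad\dot v=-(1+v)(\tilde z_2^2+\tilde z_3^2).$$

On the invariant set $v=-1$, the pair $(\tilde z_1,y)$ reproduces every solution $(z_1,z_2)$. If $y\not\equiv0$, the signal $\tilde z_1$ determines $y$ and then $v$, so the imitator is locally observable. Yet neither $\tilde z_2$ nor $\tilde z_3$ is a multiple of $z_2$. •

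## VIII. Conclusions

We considered strongly connected networks of at least three agents with generic preferences. The resource penalty makes one nonconstant opinion determine the smallest network that can produce it, up to labels and units. Larger explanations that are locally observable only duplicate agents or add agents at rest. As a consequence, periodicity and convergence are properties of the whole group.

We have not treated $n=2$, and we have not described the larger imitators that fail both (b) and (c). Our results concern uniqueness from exact data. Reconstruction algorithms, sensitivity to noise and other penalty functions are directions for future work.

## Appendix

### A. Proof of Proposition IV.1

An invariant point is an equilibrium. Suppose $X$ is invariant with $0<\dim X<n$. Choose $I\subset\mathcal V$ such that $(x_k)_{k\in I}$ is a transcendence basis of $\mathbb C(X)$. By (A1), there are $i\in I$ and $j\notin I$ with $M_{ji}\ne0$.

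**Step 1: A formal small parameter.** Put $\eta=b_1^{-1/3}$ and $\beta_k=b_k/b_1$. By (A2), the numbers $\eta,\beta_2,\dots,\beta_n$ are algebraically independent over the field generated by the entries of $\mathbf M$. Extending them to a transcendence basis of $\mathbb C$, we find an algebraically closed field $\mathbb F\subset\mathbb C$ with three properties: it contains all $M_{kl}$ and $\beta_k$, it does not contain $\eta$, and $\mathbb C$ is algebraic over $\mathbb F(\eta)$.

With $\mathbf y=\eta\mathbf x$ and $\mathcal Dg=\eta^2\dot g$, equation (2) reads

$$\mathcal Dy_l=\phi_l(y_l)+\eta^2(\mathbf M\mathbf y)_l,\qquad\phi_l(y)=\beta_l-y^3.\tag{9}$$

At a root $\mu$ of $\phi_l$, the number $\phi_l'(\mu)$ is a nonzero algebraic multiple of $\beta_l^{2/3}$. The numbers $\beta_1^{2/3},\dots,\beta_n^{2/3}$ are linearly independent over the algebraic numbers. Hence:

**(NR)** $\phi_l'(\mu)$ is not a rational linear combination of the corresponding numbers for agents other than $l$.

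**Step 2: The uncoupled equations.** Let $\mathbb L$ be an algebraic closure of $\mathbb F(\mathbf y_I)$. It carries the commuting derivations $D_k=\phi_k(y_k)\,\partial/\partial y_k$, $k\in I$, and their sum $D_0$. Let $l\notin I$, let $\mu$ be a root of $\phi_l$, and put $\lambda=\phi_l'(\mu)$. We claim the following for $g\in\mathbb L$.

**(S1)** If $D_0g=\lambda g$, then $g=0$.

**(S2)** If $D_0g=\phi_l(g)$, then $g$ is a root of $\phi_l$.

**(S3)** The equation $D_0g=\lambda g+\ell$ has no solution when $\ell$ is a nonconstant affine function of $\mathbf y_I$ over $\mathbb F$.

Choose a root $\mu_k$ of each $\phi_k$, $k\in I$. By (F3), $\mathbb L$ embeds in the field of iterated Puiseux series in the variables $v_k=y_k-\mu_k$, with exponents ordered lexicographically. If $g$ has leading term $c\mathbf v^{\boldsymbol\alpha}$, then

$$D_0g=\Big(\sum_{k\in I}\alpha_k\phi_k'(\mu_k)\Big)c\mathbf v^{\boldsymbol\alpha}+\text{higher terms}.$$

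Together with (NR), this gives (S1).

In (S2), a negative leading exponent is impossible, since $-g^3$ would dominate $D_0g$. So $g$ is a constant $c$ plus terms with positive exponents, and comparing constant terms gives $\phi_l(c)=0$. If $g\ne c$, the leading term of $g-c$ contradicts (NR).

For (S3), let $a\ne0$ be the coefficient of some $y_k$ in $\ell$. Then $G=D_kg$ satisfies $D_0G=\lambda G+a\phi_k(y_k)$. By (S1), this equation has at most one solution. So $G$ equals all its conjugates over $\mathbb F(\mathbf y_I)$ and is rational. By (S1) again, $D_{k'}G=0$ for $k'\ne k$. Thus $G\in\mathbb F(y_k)$ and

$$\phi_k\cdot(G'-a)=\lambda G.$$

A pole of $G$ of order $q$ at a finite point $c$ would force $\phi_k(c)=0$ and $\lambda=-q\phi_k'(c)$, contradicting (NR). So $G$ is a polynomial. Unless $G'=a$, the left side has larger degree than the right. If $G'=a$, the equation gives $G=0$ and hence $a=0$. This proves (S3).

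**Step 3: Expansion in $\eta$.** The field $\mathbb C(X)$ is algebraic over $\mathbb F(\mathbf y_I,\eta)$. By (F3), it embeds in the Puiseux series in $\eta$ over $\mathbb L$. By uniqueness of extensions of derivations, each $\partial/\partial y_k$, $k\in I$, acts coefficientwise. Moreover,

$$\mathcal Dg=\sum_{k\in I}(\mathcal Dy_k)\frac{\partial g}{\partial y_k}.\tag{10}$$

Suppose the least order in $\eta$ among $y_1,\dots,y_n$ is $-m<0$, attained by $y_l$. For $k\in I$, (9) shows that $\mathcal Dy_k$ has order at least $-m$. By (10), $\mathcal Dy_l$ has order at least $-2m$. But the right side of (9) has order $-3m$. So all $y_l$ have nonnegative order.

It follows from (9) and (10) that $\mathcal D$ acts on leading coefficients as $D_0$. By (S2), the constant term of each $y_l$, $l\notin I$, is a root $\mu_l$ of $\phi_l$. Now $g=y_j-\mu_j$ satisfies

$$\mathcal Dg=\big(\phi_j'(\mu_j)+o(1)\big)g+\eta^2\big(\ell+o(1)\big),\qquad \ell=\sum_{k\in I}M_{jk}y_k+\sum_{l\notin I}M_{jl}\mu_l,$$

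where $o(1)$ denotes terms of positive order. If $g$ has order less than 2, its leading coefficient contradicts (S1). Otherwise its coefficient of $\eta^2$, possibly zero, contradicts (S3), because $M_{ji}\ne0$. ∎

### B. Proof of Lemma IV.2

Let $d=\dim X$. Let $x_k$ have the largest pole order along $D$, say $m$. The map $Y\to(\mathbb P^1)^N$ is finite. So at a general point of $D$, some $d-1$ of the coordinates without a pole restrict to local coordinates $\mathbf u$ on $D$. Complete them to coordinates $(\zeta,\mathbf u)$ on $Y$ with $y:=1/x_k=\zeta^m$. From (2),

$$\dot y=y^{-1}\big(1+O(y^2)\big),\qquad\dot{\mathbf u}=O(y^{-1}).$$

Thus $\mathbf f/\dot\zeta$ is a holomorphic vector field transverse to $D$. Straightening it, we may assume $\dot{\mathbf u}=\mathbf 0$. The function

$$s=\int_0^\zeta \frac{d\zeta}{\dot\zeta}=\tfrac12\zeta^{2m}\big(1+O(\zeta^{2m})\big)$$

satisfies $\dot s=1$. Replace $\zeta$ by $(2s)^{1/(2m)}$ and put $\sigma=\zeta^m$. For fixed $\mathbf u$, the vector $\mathbf x=O(\sigma^{-1})$ is a convergent Puiseux series solving $\sigma^{-1}\partial_\sigma\mathbf x=\mathbf f(\mathbf x)$.

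Suppose $x_i$ has leading term $a\sigma^\alpha$ with $\alpha<0$. The affine terms are $O(\sigma^{-1})$, so $\alpha a\sigma^{\alpha-2}$ must equal $-a^3\sigma^{3\alpha}$. Hence $\alpha=-1$ and $a=\pm1$. Write $x_i=\epsilon_i/\sigma+g_i$, where $\epsilon_i\in\{0,\pm1\}$ is independent of $\mathbf u$ by continuity. Each $g_i$ has order greater than $-1$, and has nonnegative order if $\epsilon_i=0$. The equation becomes

$$\sigma\partial_\sigma g_i+3\epsilon_i^2g_i=\sigma(\mathbf M\boldsymbol\epsilon)_i-3\epsilon_i\sigma g_i^2+\sigma^2\big((\mathbf M\mathbf g)_i+b_i-g_i^3\big).\tag{11}$$

If $\epsilon_i\ne0$ and $g_i$ had order $\alpha<1$, the left side would have order $\alpha$ and the right side a larger order. So $g_i=O(\sigma)$ whenever $\epsilon_i\neq0$.

For $\alpha>0$, (11) now expresses the coefficient of $\sigma^\alpha$ in $g_i$ as a polynomial in coefficients of order at most $\alpha-1$. There can therefore be no least noninteger exponent. Since the $x_i$ generate $\mathbb C(X)$, we get $m=1$, which proves (4).

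For a closed set $J$, the same recursion shows that all coefficients of $\mathbf x_J$ are polynomials in those $c_i(\mathbf u)$ with $i\in J$ and $\epsilon_i=0$. So the differential of $\mathbf x_J$ has rank at most $1+\#\{i\in J:\epsilon_i=0\}$. Algebraic independence makes this rank equal to $|J|$ on a dense open set. The last claim follows. ∎

### C. Proof of Lemma IV.4

Below, $\rho\le1$, and all constants depend only on $\mathbf M$ and $\mathbf b$. Put $\delta_i=\min\{1,|x_i(0)|^{-2}\}$, which is 0 at a pole. Call $i$ *large* if $\delta_i<1$. For large $i$, the function $v_i=x_i^{-2}$ satisfies $|v_i(0)|=\delta_i$ and

$$\dot v_i=2-2(\mathbf M\mathbf x+\mathbf b)_i/x_i^3.$$

Choose $\omega$ at an angle of at least $\pi/N$ from every nonzero $-v_i(0)$. With $\kappa=\sin(\pi/(2N))$, we then have $|v_i(0)+2\rho\omega|\ge\kappa(\delta_i+2\rho)$. Consider the bounds

$$|v_i-v_i(0)-2\rho\omega|\le\tfrac\kappa2(\delta_i+2\rho)\quad(i\text{ large}),\qquad|x_i|\le2\quad(i\text{ not large}).\tag{12}$$

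By (4), they hold for small $\rho>0$. While they hold, $|v_i|$ is comparable to $\delta_i+\rho$ for large $i$, and (i) holds. Integrating the equations gives, in the two cases,

$$|v_i-v_i(0)-2\rho\omega|\le C(\delta_i+\rho)\rho^{1/2},\qquad|x_i-x_i(0)|\le C\rho^{1/2}.$$

These improve (12) strictly for $\rho\le\rho_0$, where $\rho_0$ is a sufficiently small constant. So the solution continues up to $\rho_0$ and satisfies (12) and (i).

Let $E_i(\rho_1,\rho_2)=\exp\big(-3\omega\int_{\rho_1}^{\rho_2}x_i^2\,d\rho\big)$. For large $i$, we have $-x_i^2=\dot x_i/x_i+O(\rho^{-1/2})$, and the error is integrable. The other $x_i$ are bounded. In both cases, for $\rho_1,\rho_2\in(0,\rho_0]$ in either order,

$$|E_i(\rho_1,\rho_2)|\le C\Big(\frac{\delta_i+\rho_1}{\delta_i+\rho_2}\Big)^{3/2}.$$

Variation of constants in (6) gives

$$\xi_i(\rho)=E_i(\rho_1,\rho)\xi_i(\rho_1)+\omega\int_{\rho_1}^{\rho}E_i(\tau,\rho)(\mathbf M\boldsymbol\xi(\tau))_i\,d\tau.\tag{13}$$

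For $\rho\le\rho_1$, the function $W(\rho)=\rho^{3/2}\|\boldsymbol\xi(\rho)\|$ thus satisfies $W(\rho)\le CW(\rho_1)+C\int_\rho^{\rho_1}W$. Gronwall's inequality gives (ii).

For (iii), apply (13) to the $J$-block and let $\rho_1\to0$. We obtain

$$\|\boldsymbol\xi_J(\rho)\|\le C\Big(\frac{\delta_j}{\delta_j+\rho}\Big)^{3/2}+C\int_0^\rho\|\boldsymbol\xi_J\|.$$

The first term has integral $O(\delta_j)$, and is itself $O(\delta_j)$ for $\rho\ge\rho_0/2$. Gronwall's inequality gives (iii). ∎

### D. Proof of Proposition IV.5

Suppose a pole divisor $D$ dominates $H=\{h=0\}$, where $h$ is irreducible. Only agents of the imitator have poles along $D$, so $\tilde{\boldsymbol\epsilon}\ne\mathbf 0$ in (4). By Proposition IV.1, $\dot h$ does not vanish identically on $H$. Define rational functions on $H$ by

$$\theta_j=\frac{\partial h/\partial x_j}{\dot h},\qquad\text{so that}\qquad\sum_j\theta_jf_j=1.$$

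**Step 1: The $\theta_j$ measure the sensitivity of the blow-up time.** Take a general point of $D$, with image $\mathbf q\in H$, and use the coordinates of Lemma IV.2. Since $\partial_\sigma\mathbf x=\sigma\mathbf f(\mathbf x)$, the point $\mathbf x(\sigma,\mathbf u)$ is obtained from $\mathbf x(0,\mathbf u)\in H$ by flowing for time $s=\sigma^2/2$. At a general point, $D\to H$ is a local isomorphism and $\mathbf f$ is transverse to $H$. Hence $(s,\mathbf u)$ are coordinates on $\mathbb C^n$ near $\mathbf q$, and $\partial s/\partial x_j=\theta_j$ on $H$.

Let $(s_\lambda,\mathbf u_\lambda)$ be the coordinates of $\mathbf q+\lambda\mathbf e_j$. For small $t\ne0$, the formulas $\sigma=\sqrt{2(t+s_\lambda)}$ and $\mathbf u=\mathbf u_\lambda$ define a family of joint solutions in $X$. Its derivative at $\lambda=0$ is a solution $(\boldsymbol\xi,\tilde{\boldsymbol\xi})$ of the joint variational equation. By (4),

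$$\boldsymbol\xi(0)=\mathbf e_j,\qquad\tilde{\boldsymbol\xi}=-\theta_j(\mathbf q)\,\tilde{\boldsymbol\epsilon}\,\sigma^{-3}+O(\sigma^{-1}).$$

Continue it along the ray of Lemma IV.4. Letting $\rho\to0$ in part (ii) of that lemma gives

$$|\theta_j(\mathbf q)|\le C\big(\|\boldsymbol\xi(\rho_1)\|+\|\tilde{\boldsymbol\xi}(\rho_1)\|\big)\quad\text{for all }\rho_1\in R:=[\rho_0/2,\rho_0].\tag{14}$$

Here and below, $C$ does not depend on the point of $D$.

**Step 2: A bound on $\theta_j$.** For each $l$, let $F_l(\mathbf x,T)$ be an irreducible polynomial with $F_l(\mathbf x,\tilde x_l)=0$ on $X$. The resultant $\Delta_l(\mathbf x)$ of $F_l$ and $\partial_TF_l$ is a nonzero polynomial in the ideal they generate. Differentiating the relation in $\lambda$ gives

$$\partial_TF_l\,\tilde\xi_l=-\nabla_{\mathbf x}F_l\cdot\boldsymbol\xi,$$

and this identity continues along the ray. By Lemma IV.4(i), the joint state is uniformly bounded on $R$. With $\Delta=\prod_l\Delta_l$, we therefore have $|\Delta(\mathbf x)|\,\|\tilde{\boldsymbol\xi}\|\le C\|\boldsymbol\xi\|$ on $R$. Combining this with (14) and Lemma IV.4(iii),

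$$|\theta_j(\mathbf q)|\,\max_{\rho\in R}|\Delta(\mathbf x(\rho))|\le C\min\{1,|q_j|^{-2}\}.\tag{15}$$

Suppose the maximum in (15) tends to 0 along a sequence of general points. Along a subsequence, the directions $\omega$ converge, and the uniformly bounded arcs $\mathbf x|_R$ converge to a solution arc in $\{\Delta=0\}$. By Proposition IV.1, this arc is an equilibrium $\mathbf x^*$. Flowing back along the rays and using continuous dependence near $\mathbf x^*$, we get $\mathbf q\to\mathbf x^*$.

So the maximum is bounded below when $\mathbf q$ stays outside any fixed neighborhood of the equilibria. By (15), both $\theta_j$ and $x_j\theta_j$ are bounded at the general points of $H$ outside that neighborhood.

**Step 3: The contradiction.** Let $\hat H$ be the normalization of the projective closure of $H$. Only finitely many of its points lie over equilibria. Since $n\ge3$, every prime divisor of $\hat H$ has positive dimension, and so contains other points. By Step 2, neither $\theta_j$ nor $x_j\theta_j$ has a pole on $\hat H$. By (F1), both are constant.

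Some $\theta_j$ is nonzero, because $\sum_j\theta_jf_j=1$. For this $j$, the coordinate $x_j$ is constant on $H$. Hence $H$ is a hyperplane $\{x_j=c\}$, and $f_j=1/\theta_j$ is constant on it. But agent $j$ has a neighbor $k$ by (A1), and $\partial f_j/\partial x_k=M_{jk}\ne0$. This contradiction completes the proof. ∎
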